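# Mimic-CV: Matching Any Demonstrator at Every Step with Near-Optimal Bias in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study imitation learning from $N$ demonstrations of length $H$ when the dynamics are known. Earlier work reproduces the probability of one chosen state at one chosen step without compounding error, for a deterministic Markov expert. We show that a single policy can do this for all states and all steps at once. If the transitions have rank $d$, our algorithm runs in polynomial time and returns a policy whose state distribution, averaged over the dataset, is within $\tilde O(d/N)$ of the demonstrator's in total variation at every step. The demonstrator may be stochastic, suboptimal and history-dependent. The rate is optimal up to logarithmic factors, and it gives the minimax expected suboptimality $\tilde\Theta(dH/N)$ in linear MDPs for $N\ge d$. The algorithm fits control variates that keep an exactly unbiased occupancy estimate close to the set of feasible occupancies.

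**Keywords:** Imitation Learning, Error Compounding, Control Variates, Linear MDPs, Minimax Rates

## 1 Introduction

A basic difficulty in learning from demonstrations is that small errors accumulate. A learner must guess in situations that its data do not cover, and each guess affects the rest of the episode. Demonstrations are usually expensive, while a model of the environment is often available.

The difficulty appears wherever horizons are long. A cloned driving policy drifts away from the road positions it was trained on (Pomerleau, 1988). A sequence model conditions on its own earlier mistakes (Foster et al., 2024). Ross and Bagnell (2010) quantified this *error compounding*.

Rajaraman et al. (2020) studied its statistical limits. With $S$ states and unknown transitions, the minimax expected suboptimality is of order $SH^2/N$, or $SH/N$ per step. With known transitions and a deterministic expert, their Mimic-MD algorithm achieves $S\sqrt H/N$ per step, against a lower bound of $S/N$.

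Rajaraman et al. (2021) then showed that fluctuations of order $\sqrt H/N$ are unavoidable. They also showed that the *bias* need not compound for a single target: their Mimic-Mixture policy reaches one chosen state at one chosen step with nearly the expert's probability, on average over the data. That policy depends on the target. Can one policy match every state at every step, and can it be computed efficiently?

We answer both questions positively. Known transitions let us subtract mean-zero noise from each demonstration, which produces many unbiased estimates of the demonstrator's occupancy. We select one that some policy can nearly realize. Our contributions are:

1. **Simultaneous matching.** For dynamics of rank $d$, Mimic-CV (Algorithm 1) has bias $\tilde O(d/N)$ at every step (Theorem 5.2). The demonstrator need not be Markov or optimal, and it may change between episodes.

2. **Efficiency at the optimal rate.** The algorithm solves polynomially many convex programs of polynomial size. Its expected suboptimality is $\tilde O(dH/N)$ in linear MDPs, and $\tilde O(SH/N)$ for deterministic tabular experts (Corollary 5.3).

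3. **Tightness.** The rate $d/N$ cannot be improved. Without the rank condition, even one test function per step can force bias of order $\sqrt H/N$ (Proposition 5.4).

Why can the bias be smaller than the fluctuations? An unbiased estimate causes trouble only where it leaves the feasible set. In directions where the demonstrator is far from the boundary, there is room to fluctuate. In directions where it is near the boundary, its actions are nearly optimal, hence predictable, and a control variate removes the noise.

**Table 1.** Expected error per step in tabular MDPs, for state-dependent rewards. For the first three methods, the entry is the suboptimality bound divided by $H$.

| Method | Transitions | Demonstrator | Error per step |
|---|---|---|---|
| Behavior cloning | Unknown | Markov | $\tilde O(SH/N)$ |
| Empirical moment matching | Known | Any fixed policy | $O(\sqrt{S/N})$ |
| Mimic-MD | Known | Deterministic Markov | $O(S\sqrt H/N)$ |
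| Mimic-Mixture | Known | Deterministic Markov | No compounding, for one state and step |
| **Mimic-CV** | Known | Arbitrary | $\tilde O(S/N)$, at all steps |

## 2 Related Work

**Imitation with known transitions.** Apprenticeship learning matches empirical feature averages at rate $N^{-1/2}$ (Abbeel and Ng, 2004; Syed et al., 2008). Mimic-MD and replay estimation (Swamy et al., 2022) improve the estimate by simulating the part of the expert that is already known. Our last step, projecting an estimate onto the occupancy polytope, comes from this line of work. The aim of near-unbiased imitation is due to Rajaraman et al. (2021), which is the closest earlier work.

**Fast rates from reward classes.** Joshi et al. (2026) obtain a $1/N$ rate for optimal demonstrators in contextual bandits, which degrades to $N^{-1/2}$ for suboptimal ones. Dewasurendra (2026) studies multiscale hedging over rewards for correct demonstrations. Our guarantee covers stochastic dynamics and needs no optimality assumption.

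**Control variates and barriers.** Martingale control variates built from value functions are classical (Henderson and Glynn, 2002). We use the connection between approaching a convex set and regularized online learning (Abernethy et al., 2011). Our regularizer uses maximal inscribed ellipsoids (John, 1948), in the spirit of the barriers of Lee and Sidford (2014). We place them on a binary tree of time intervals, as in continual counting (Dwork et al., 2010). The stopping argument in the variance bound resembles the decomposition of Gundy (1968).

## 3 Problem Formulation

The state space $\mathcal S$ and action space $\mathcal A$ are finite, with sizes $S$ and $A$. For a function $V$ on $\mathcal S$, let $P_hV(s,a)$ be the mean of $V(s_{h+1})$ given $(s_h,a_h)=(s,a)$. Let $P_0V$ be the mean of $V(s_1)$. The learner knows these operators. All functions at step $H+1$ are zero.

Encode a trajectory by the vector $\phi$ whose $h$-th component is the point mass at $(s_h,a_h)$. It lies in $\mathcal M$, the product of $H$ probability simplices on $\mathcal S\times\mathcal A$. A Markov policy $\pi$ has occupancy $\mu^\pi=\mathbb E_\pi\phi$. These occupancies form a polytope, described by the usual flow constraints.

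A *demonstrator* is any law on $N$ successive trajectories under which each state, given all earlier states and actions, follows the known transition. Actions are unrestricted. Its occupancy is
$$\mu^\star=\frac1N\sum_{i=1}^N\mathbb E\phi_i .$$
Independent rollouts of a fixed expert are a special case.

For each step, fix a linear space $\mathcal F_h$ of test functions on $\mathcal S\times\mathcal A$, and write
$$\|v\|_{\mathcal F_h}=\max\{\langle f,v\rangle: f\in\mathcal F_h,\ \|f\|_\infty\le1\}.$$
We seek a policy $\hat\pi$ with small bias
$$\max_{h}\ \big\|\mu^\star_h-\mathbb E\mu_h^{\hat\pi}\big\|_{\mathcal F_h},$$
where the expectation is over the demonstrations. When $\mathcal F_h$ is the range of $P_h$, the $h$-th term bounds the $\ell_1$ distance between the state distributions at step $h+1$.

Unmarked norms are Euclidean. Throughout,
$$\alpha=\frac1{8NH^2},\qquad \Lambda=\log\frac1\alpha,\qquad p=1-\frac1\Lambda,\qquad K=\lceil\log_2H\rceil+1,\qquad \lambda=C_0\Lambda^2,$$
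where $C_0$ is a large universal constant. Note that $p\ge1/2$ and $K\le\min\{\Lambda,H\}$.

## 4 Algorithms

### 4.1 Unbiased Estimates and Feasibility

For a scalar or vector function $f$ on $\mathcal S$, define its transition noise by
$$\nu_hf=f(s_h)-P_{h-1}f(s_{h-1},a_{h-1}).$$
If $\psi_h:\mathcal S\to\mathcal M$ is chosen before $s_h$ is read, then
$$\hat\phi=\phi-\sum_{h=1}^H\nu_h\psi_h \tag{1}$$
has the same mean as $\phi$. We will choose the $\psi_h$ so that the average of these vectors is nearly feasible.

Infeasibility is witnessed by a reward and a value function. Let $Z$ be the linear space of tuples $z=(r_h,V_h,\omega_h)_{h\le H}$ with $r_h\in\mathcal F_h$, $V_h\in\mathbb R^{\mathcal S}$ and $\omega_h\in\mathbb R$. Define the Bellman gaps
$$\Delta_h(z)(s,a)=V_h(s)-r_h(s,a)-P_hV_{h+1}(s,a)$$
and the polytope
$$\mathcal Z=\Big\{z:\ \Delta_h(z)\ge0\text{ and }\omega_h\pm r_h\ge0\text{ for all }h,\quad \|z\|_\infty\le1,\quad \sum_h\omega_h\le1\Big\}.$$
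Episode $i$ defines the linear function
$$\ell_i(z)=\langle r,\hat\phi_i\rangle-P_0V_1 .$$
Our goal is to keep $\max_{z\in\mathcal Z}\sum_i\ell_i(z)$ small. Conditionally on earlier episodes, telescoping gives a nonpositive drift on $\mathcal Z$:
$$\mathbb E\,\ell_i(z)=-\mathbb E\sum_h\Delta_h(z)(s_h,a_h). \tag{2}$$

### 4.2 A Regularizer on Time Intervals

Split $[H]$ recursively into two intervals of nearly equal length, down to singletons. Call all these intervals *blocks*. Add a node $\top$ whose only child is $[H]$. The *links* are $\top$ and the non-singleton blocks. There are $H$ links. Each step belongs to at most $K$ of them, where $\top$ contains every step.

For each block $I$, define the affine functions
$$m_I(z)=\sum_{h\in I}(\omega_h+\alpha),\qquad w_I(z)=m_{\mathrm{parent}(I)}(z),\qquad\text{with } m_\top=2 .$$
The *interface* of $I=\{t,\dots,t'\}$ is
$$\Pi_Iz=(P_{t-1}V_t,\ r_{t'},\ P_{t'}V_{t'+1}).$$
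We write it in a basis of its range, so that $\Pi_I:Z\to\mathbb R^{k_I}$ is onto.

The *constraints of $I$* are the scalar inequalities $\Delta_h\ge0$ and $\omega_h\pm r_h\ge0$ for $h\in I$, together with $1\pm z_l\ge0$ for every entry $z_l$ of $z$. For constraint $j$, let $\sigma_j(z)$ be its left side plus $\alpha$, and let $g_j$ be the gradient of $\sigma_j$.

For positive capacities $c=(c_j)$, define
$$\Psi_I(c)=\min\big\{-\log|\det\Pi_IE|\ :\ E:\mathbb R^{k_I}\to Z\text{ linear},\ \|E^\top g_j\|\le c_j\text{ for all constraints } j\text{ of }I\big\}. \tag{3}$$
This finds an ellipsoid that respects the capacities and has the largest projection on the interface. Scale the basis so that $\Psi_I(\mathbf 1)=0$. With powers taken entrywise, the regularizer is
$$R(z)=\sum_{\text{blocks }I}\Big[w_I\,\Psi_I\big((\sigma/w_I)^p\big)+k_Iw_I\log w_I\Big]. \tag{4}$$

> **Algorithm 1: Mimic-CV**
>
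> **Input:** transitions, test spaces, $N$ demonstrations.
>
> 1. For $i=1,\dots,N$:
>    - Let $\bar z$ maximize $\sum_{i'<i}\ell_{i'}(z)-\lambda R(z)$ over $\mathcal Z$.
>    - For each block $I$, let $E_I$ solve (3) with $c_j=\sigma_j(\bar z)^p$.
>    - Compute $\hat\phi_i$ from trajectory $i$ by Algorithm 2.
> 2. Set $\hat\mu=\frac1N\sum_i\hat\phi_i$.
>
> **Output:** a Markov policy $\hat\pi$ minimizing $\max_h\|\hat\mu_h-\mu_h^\pi\|_{\mathcal F_h}$.

### 4.3 Fitting the Control Variate

Fix $\bar z$ and the maps $E_I$. For $\zeta\in Z$, put
$$v_I(\zeta)=(\Pi_IE_I)^{-1}\Pi_I\zeta .$$
Then $E_Iv_I(\zeta)$ has the same $I$-interface as $\zeta$.

For a link $I$, let $\mathbf v_I(\zeta)$ list $v_B(\zeta)$ for $B=I$ and for the children $B$ of $I$. Let $\mathcal N_I$ be the range of $\mathbf v_I$, with the Euclidean inner product. Define $\mathcal L_I:\mathcal N_I\to Z$ by
$$\mathcal L_I\mathbf v=\sum_{B\text{ child of }I}(E_Bv_B)|_B-(E_Iv_I)|_I, \tag{5}$$
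where $|_B$ sets all entries at steps outside $B$ to zero. For $I=\top$, omit $v_I$ and the last term.

Each entry of $\mathcal L_I\mathbf v$ is a linear functional of $\mathbf v$, so it is represented by a vector in $\mathcal N_I$. Write $u_{I,h}(s,a)$ for the vectors representing the reward entries, and $U_{I,h}(s)$ for those representing the value entries. Set
$$u_I(\mu)=\sum_{h,s,a}\mu_h(s,a)\,u_{I,h}(s,a),\qquad L_I=5m_I(\bar z).$$

We use the noise of $U_I$ as a regression target until $U_I$ becomes large. Let $T_I$ be the first $h$ with $\|U_{I,h}(s_h)\|>2L_I$, or $\infty$ if there is none. Define
$$\tilde U_{I,h}=U_{I,h}\mathbf 1\{\|U_{I,h}\|\le2L_I\},\qquad \xi_{I,h}=\mathbf 1\{T_I\ge h\}\,\nu_h\tilde U_{I,h}.$$
Below, $\mathbb E_{h-1}$ averages over $s_h$ under the known transition, given the trajectory read so far.

> **Algorithm 2: Control variate for one trajectory**
>
> 1. Set $\kappa_{I,1}=\alpha$ for every link $I$.
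> 2. For $h=1,\dots,H$, before reading $s_h$:
>    - Choose $\psi_h:\mathcal S\to\mathcal M$ to minimize
>    $$\sum_{\text{links }I}\mathbb E_{h-1}\Big[\frac{\|u_I(\nu_h\psi_h)-\xi_{I,h}\|^2}{L_I}+\kappa_{I,h}\frac{\|u_I(\nu_h\psi_h)\|^2}{L_I^2}\Big]. \tag{6}$$
>    - Set $q_{I,h}=\mathbb E_{h-1}\|u_I(\nu_h\psi_h)\|^2/L_I^2$ and $\kappa_{I,h+1}=\kappa_{I,h}(1+q_{I,h}/2)$.
> 3. Return $\hat\phi$ from (1).

**Intuition: why does the horizon drop out?** Rewards outside a block affect it only through its interface. The two parts of (5) have the same outer interface values, so this effect cancels. What remains is a local reward of size $O(m_I)$ with $O(d)$ degrees of freedom. Controlling it costs about $d\,m_I$, and the masses $m_I$ sum to $O(1)$ on each level of the tree. The growing penalty in (6) keeps a single trajectory from causing a large update.

## 5 Theoretical Analysis

### 5.1 Matching at Every Step

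**Assumption 5.1 (Low rank).** Each space $\mathcal F_h$ has dimension at most $d$, and each operator $P_h$ has rank at most $d$.

The rank condition always holds with $d=S$. Both conditions hold in a linear MDP with $d$ features (Jin et al., 2020), when $\mathcal F_h$ is the span of the features.

**Theorem 5.2 (Bias of Mimic-CV).** *Under Assumption 5.1, for every demonstrator, $\mathbb E\hat\mu=\mu^\star$ and*
$$\max_h\big\|\mu_h^\star-\mathbb E\mu_h^{\hat\pi}\big\|_{\mathcal F_h}\ \le\ \mathbb E\max_h\big\|\hat\mu_h-\mu_h^{\hat\pi}\big\|_{\mathcal F_h}\ \le\ \varepsilon(d,N):=\frac{C\,d\log(2H)\log^3(8NH)}{N},$$
*where $C$ is universal. The algorithm can be implemented with a number of real arithmetic operations polynomial in $S$, $A$, $H$, $N$ and the input length.*

The bound involves no feature norms or condition numbers. It depends on $S$ and $A$ only through $d$.

**Corollary 5.3 (Suboptimality).** *Write $J_r(\pi)=\langle r,\mu^\pi\rangle$ and $J_r^\star=\langle r,\mu^\star\rangle$.*

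*(a) Under Assumption 5.1, every reward with $r_h\in\mathcal F_h$ satisfies*
$$|J_r^\star-\mathbb EJ_r(\hat\pi)|\le\varepsilon(d,N)\sum_h\|r_h\|_\infty .$$
*In a linear MDP with rewards in $[0,1]$, this is $\tilde O(dH/N)$.*

*(b) Given independent rollouts of a deterministic Markov expert in a tabular MDP, a polynomial-time learner has bias $\tilde O(S/N)$ in total variation for every state–action marginal. Its expected suboptimality is $\tilde O(SH/N)$ for all rewards in $[0,1]$.*

**Remark (Bias and fluctuations).** The $\Omega(H^{3/2}/N)$ lower bound of Rajaraman et al. (2021) holds with constant probability for a possibly suboptimal expert. It is consistent with Corollary 5.3, because the learner can also outperform that expert. For an optimal expert, suboptimality is nonnegative. Markov's inequality then gives $\tilde O(dH/(\delta N))$ with probability $1-\delta$.

*Proof sketch.* The links decompose each $\ell_i$ into low-dimensional vectors $Y_I$. The regularizer has range $\tilde O(d)$, and its curvature charges about $\sum_I\|Y_I\|^2/L_I$ for one episode. We compare (6) with the demonstrator's true conditional occupancy. This bounds the expected charge by the Bellman gaps at $\bar z$, which the drift (2) cancels. Appendix A gives the proof, and Appendix B treats the running time.

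### 5.2 Lower Bounds

**Proposition 5.4.** *For all $d,N\ge1$ and $H\ge2$:*

*(a) There is an instance satisfying Assumption 5.1 on which every learner, for some deterministic Markov expert, has*
$$\frac1H\sum_h\|\mu^\star_h-\mathbb E\mu_h^{\hat\pi}\|_{\mathcal F_h}\ge\frac{\min\{d,N\}}{4N}.$$

*(b) Without the rank condition, there is an instance with $\dim\mathcal F_h\le1$ on which every learner, for some such expert, has bias at least $\sqrt{\min\{H-1,N\}}/(6N)$.*

Part (a) uses the unseen-state construction of Rajaraman et al. (2020). The proof in Appendix C also gives the matching lower bounds for suboptimality and for state distributions.

## 6 Conclusion

With known low-rank dynamics, imitation bias grows at most polylogarithmically with the horizon. One efficiently computable policy matches an arbitrary demonstrator at every step, at the rate $d/N$ up to logarithms.

The result has three limitations. The transitions must be known exactly. The running time is polynomial in the number of states, rather than in $d$ alone. For stochastic tabular experts and arbitrary action-dependent rewards, our bound uses $d=SA$. Removing these restrictions and determining the logarithmic factors are natural next steps.

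## Appendix A. Proof of Theorem 5.2 (Bias)

In Steps 2–5, fix an episode $i$ and condition on the earlier episodes. Thus $\bar z$, $E_I$ and $L_I$ are fixed. Write
$$G=\sum_{i'<i}\ell_{i'}-\lambda R,\qquad F=\mathbb E\sum_h\Delta_h(\bar z)(s_h,a_h),\qquad \varphi(t)=\min\{t^2,t\}.$$
Bars denote values at $\bar z$. Since $F=P_0\bar V_1-\mathbb E\langle\bar r,\phi\rangle$, we have $0\le F\le2$. Let $\mathbb E_h$ condition on the current trajectory through $(s_h,a_h)$.

**1. Size of the regularizer.** In (3), multiplying $E$ on the right by an orthogonal matrix changes neither the objective nor the constraints. We may therefore require $\Pi_IE$ to be symmetric positive definite. This makes (3) a convex program, so $\Psi_I$ is convex.

The function $\Psi_I$ is also nonincreasing, and $\Psi_I(tc)=\Psi_I(c)-k_I\log t$. Hence $|\Psi_I(c)|\le k_I\max_j|\log c_j|$.

On $\mathcal Z$, every $\sigma_j$ and $w_I$ lies in $[\alpha,1/\alpha]$. Also $k_I\le3d$ and $\sum_Iw_I\le2+2(K-1)(1+H\alpha)\le3K$. Therefore
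$$|R(z)|\le27dK\Lambda,\qquad \tfrac13\le\sigma_j(z)^p/\sigma_j(z)\le3\qquad(z\in\mathcal Z). \tag{7}$$

**2. Curvature.** Put $\beta=\lambda/(4320\Lambda)$. We prove that
$$G(\bar z)-G(z)\ \ge\ \beta\sum_{\text{links }I}L_I\,\varphi\big(\|\mathbf v_I(z-\bar z)\|\big)\qquad(z\in\mathcal Z). \tag{8}$$

Fix a block and drop its index. Every subgradient of $\Psi$ at a point $\bar c$ has entries $-\eta_j/\bar c_j$ with $\eta_j\ge0$. Thus
$$\Psi(c)\ge\Psi(\bar c)-\sum_j\eta_j(c_j/\bar c_j-1). \tag{9}$$
The admissible vectors $\eta$ do not change when $\bar c$ is rescaled.

Take $\bar c=\bar\sigma^p$, with minimizer $E$, and put $b_j=E^\top g_j/\bar c_j$. For any map $E'$, letting $c_j$ decrease to $\|E'^\top g_j\|$ in (9) gives
$$-\log|\det\Pi E'|+\sum_j\eta_j\big(\|E'^\top g_j\|/\bar c_j-1\big)\ge\Psi(\bar c).$$
At $E'=E$, this forces $\|b_j\|=1$ whenever $\eta_j>0$, and equality holds. So $E$ minimizes the left side. Differentiating, then multiplying by $E$, then taking the trace, we get
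$$(\Pi E)^{-1}\Pi=\sum_j\frac{\eta_j}{\bar c_j}\,b_jg_j^\top,\qquad \sum_j\eta_jb_jb_j^\top=\mathrm{Id},\qquad \sum_j\eta_j=k. \tag{10}$$

Given one admissible $\eta$ for each block, define $R^\eta$ by replacing each $\Psi_I$ in (4) with its tangent (9) at $(\bar\sigma/\bar w_I)^p$. Then $R^\eta$ is smooth and $R^\eta\le R$, with equality at $\bar z$. Each directional derivative of $R$ at $\bar z$ is the maximum over $\eta$ of that of $R^\eta$.

The gradient $\nabla R^\eta(\bar z)$ is affine in $\eta$, and $\eta$ ranges over a compact convex set. Optimality of $\bar z$ and the minimax theorem therefore give a single choice of $\eta$ such that
$$\sum_{i'<i}\ell_{i'}(z-\bar z)\le\lambda\langle\nabla R^\eta(\bar z),z-\bar z\rangle\qquad(z\in\mathcal Z).$$
Consequently, $G(\bar z)-G(z)$ is at least $\lambda$ times the Bregman divergence of $R^\eta$ from $\bar z$ to $z$.

Write $x_j=\sigma_j(z)/\bar\sigma_j$ and $y=w(z)/\bar w$. One block contributes
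$$\bar w\sum_j\eta_j\Big[\big(px_j+(1-p)y-x_j^py^{1-p}\big)+\big(y\log y-y+1\big)\Big] \tag{11}$$
to this divergence.

The first parenthesis is at least $(1-p)(\sqrt{x_j}-\sqrt y)^2$ (Kittaneh and Manasrah, 2010). Indeed, AM–GM gives $(2p-1)x+2(1-p)\sqrt{xy}\ge x^py^{1-p}$. The second is at least $(\sqrt y-1)^2$, because $\log y\ge2-2/\sqrt y$. With $t_j=\sqrt{x_j}-1$, expression (11) is thus at least $\frac{\bar w}{2\Lambda}\sum_j\eta_jt_j^2$.

By (10),
$$v:=v(z-\bar z)=\sum_j\eta_j\bar\sigma_j^{1-p}(t_j^2+2t_j)\,b_j .$$
For $|\theta|\le1/2$ we have $\theta(t^2+2t)\le t^2+2\theta^2$. Apply this with $\theta=\bar\sigma_j^{1-p}\langle\gamma,b_j\rangle$, where $\|\gamma\|\le1/6$. By (7) and (10),
$$\langle\gamma,v\rangle\le\sum_j\eta_jt_j^2+18\|\gamma\|^2 .$$
The choice $\gamma=v/(36\max\{1,\|v\|\})$ yields $\sum_j\eta_jt_j^2\ge\varphi(\|v\|)/72$. Hence
$$G(\bar z)-G(z)\ge\frac\lambda{144\Lambda}\sum_{\text{blocks }B}\bar w_B\,\varphi(\|v_B(z-\bar z)\|).$$

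A link $I$ uses at most three blocks $B$, each with $\bar w_B\ge\bar m_I=L_I/5$. Summing over these blocks, $\varphi(\|\mathbf v_I\|)\le3\sum_B\varphi(\|v_B\|)$. Each block is used by at most two links. This proves (8).

**3. Locality of the links.** Summing (5) over the links telescopes:
$$\sum_I\mathcal L_I\mathbf v_I(\zeta)=\sum_h\big(E_{\{h\}}v_{\{h\}}(\zeta)\big)\big|_{\{h\}} .$$
The right side has the same rewards and the same $P_0V_1$ as $\zeta$, since these belong to the singleton interfaces. The function $\ell_i$ depends on nothing else. With $u_{I,0}=-P_0U_{I,1}$, we obtain
$$\ell_i(\zeta)=\sum_I\langle Y_I,\mathbf v_I(\zeta)\rangle,\qquad Y_I=u_{I,0}+u_I(\hat\phi). \tag{12}$$

Let $B$ be a block and $\|v\|\le1$. By (3) and (7), at each step $h\in B$ the vector $E_Bv$ has, in absolute value:

- gaps at most $3(\bar\Delta_h+\alpha)$, pointwise;
- rewards at most $3(\bar\omega_h+\alpha)$, by averaging the bounds for $\omega_h+r_h$ and $\omega_h-r_h$;
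- values at most $3(1+\alpha)$.

Now take a link $I=\{t,\dots,t'\}$ and $\mathbf v=\mathbf v_I(\zeta)$. Each of the three vectors $E_Bv_B$ used in (5) agrees with $\zeta$ on its interface. So the two children agree on $P_hV_{h+1}$ at their junction, and the terms $P_{t-1}V_t$ and $P_{t'}V_{t'+1}$ cancel against those of the parent.

It follows that at a step $h$ in a child $B$, the gap of $\mathcal L_I\mathbf v$ is $\Delta_h(E_Bv_B)-\Delta_h(E_Iv_I)$. The gaps vanish outside $I$, and $u_{I,0}=0$. For $\top$, the vector $\mathcal L_\top\mathbf v$ is simply $E_{[H]}v_{[H]}$.

Let $e_{I,h}=U_{I,h}-u_{I,h}-P_hU_{I,h+1}$ represent the gaps of the link. Since $3\sqrt2\le5$ and $L_\top=10$, every link satisfies
$$\|u_{I,0}\|+\sum_{h\ge1}\max_{s,a}\|u_{I,h}(s,a)\|\le L_I,\qquad \|e_{I,h}\|\le5(\bar\Delta_h+\alpha)\mathbf 1\{h\in I\}. \tag{13}$$
In particular, the numbers $\Gamma_I=\mathbb E\sum_h\|e_{I,h}(s_h,a_h)\|$ satisfy
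$$\sum_I\Gamma_I\le5K(F+H\alpha). \tag{14}$$

**4. The regression targets leave a small residual.** Put $D_I=u_{I,0}+u_I(\phi)-\sum_h\xi_{I,h}$. We prove that
$$\mathbb E\|D_I\|^2\le24L_I\Gamma_I . \tag{15}$$

Drop the index $I$, evaluate functions along the trajectory, and set $\tilde U_0=e_0=0$. Define
$$y_h=\mathbf 1\{T>h\}\big(u_h+P_h\tilde U_{h+1}-\tilde U_h\big)\quad(0\le h\le H),\qquad y_{H+1}=\sum_{k\ge T}u_k .$$
Because $\tilde U_T(s_T)=0$, on the event $\{T>h\}$ we have
$$\sum_{k\ge h}y_k=\sum_{k\ge h}u_k-\tilde U_h-\sum_{k>h}\xi_k .$$
Taking $h=0$ shows that $D=\sum_ky_k$. By (13), the $\mathbb E_h$-mean of the displayed sum has norm at most $3L$. Also $\|y_{H+1}\|\le L$. Since $\|D\|^2\le2\sum_h\langle y_h,\sum_{k\ge h}y_k\rangle$, we get
$$\mathbb E\|D\|^2\le6L\sum_h\mathbb E\|y_h\| .$$

On $\{T>h\}$ we have $y_h=-e_h-P_h(U_{h+1}-\tilde U_{h+1})$. Therefore
$$\sum_h\mathbb E\|y_h\|\le\Gamma+\mathbb E\big[\|U_T\|\mathbf 1\{T<\infty\}\big]+L\,\mathbb P(T<\infty).$$

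By telescoping, $U_T(s_T)$ is the conditional mean of $\sum_{k\ge T}(u_k+e_k)$ given the trajectory through $s_T$. The reward part has norm at most $L<\|U_T\|/2$. Hence $\mathbb E[\|U_T\|\mathbf 1\{T<\infty\}]\le2\Gamma$, and so $L\,\mathbb P(T<\infty)\le\Gamma$. The three terms total at most $4\Gamma$, which proves (15).

**5. The fitted control variate.** We compare $\psi_h$ with
$$\psi_h^\star(s)=\mathbb E_{h-1}[\phi\mid s_h=s]\in\mathcal M,$$
defined arbitrarily at states of probability zero. This function is feasible in (6), although the algorithm does not know it.

The vector $u_I(\nu_h\psi_h^\star)-\xi_{I,h}$ is the increment of the Doob martingale of $D_I$ when $s_h$ is revealed. By orthogonality of increments and (15),
$$\sum_h\mathbb E\|u_I(\nu_h\psi^\star_h)-\xi_{I,h}\|^2\le24L_I\Gamma_I .$$

Likewise, the $u_I(\nu_h\psi_h^\star)$ are Doob increments of $u_I(\phi)$, whose norm is at most $L_I$. Define $q^\star_{I,h}$ as $q_{I,h}$ with $\psi_h^\star$ in place of $\psi_h$. Then $\mathbb E_{h-1}\sum_{k\ge h}q^\star_{I,k}\le1$. The penalties are predictable and nondecreasing, so with $\kappa_{I,0}=0$,
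$$\mathbb E\sum_h\kappa_{I,h}q^\star_{I,h}=\mathbb E\sum_h(\kappa_{I,h}-\kappa_{I,h-1})\sum_{k\ge h}q^\star_{I,k}\le\mathbb E\kappa_{I,H+1}.$$
For the algorithm's own choice, the update rule gives $\sum_h\kappa_{I,h}q_{I,h}=2(\kappa_{I,H+1}-\alpha)$.

Summing the optimality inequality of (6) over $h$ now yields
$$\sum_I\frac1{L_I}\sum_h\mathbb E\|u_I(\nu_h\psi_h)-\xi_{I,h}\|^2+\sum_I\mathbb E\kappa_{I,H+1}\le24\sum_I\Gamma_I+2H\alpha . \tag{16}$$
We have $Y_I=D_I-\sum_h(u_I(\nu_h\psi_h)-\xi_{I,h})$, and the summands are martingale differences. Thus (14)–(16) give
$$\sum_I\frac{\mathbb E\|Y_I\|^2}{L_I}\le96\sum_I\Gamma_I+4H\alpha\le480K(F+2H\alpha). \tag{17}$$

We also need a tail bound. By (13), $\|u_I(\mu)\|\le L_I$ on $\mathcal M$, so $q_{I,h}\le1$. It follows that $\kappa_{I,H+1}\ge\alpha\exp(\frac13\sum_hq_{I,h})$. The right side of (16) is at most $300K$. By Markov's inequality, with probability at least $1-300K\alpha$, every link has $\sum_hq_{I,h}\le6\Lambda$.

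We use the Bernstein form of Theorem 3.4 of Pinelis (1994). If a Hilbert-space martingale $M$ starts at zero, has increments of norm at most $b$, and has total conditional variance at most $\mathsf v$ almost surely, then
$$\mathbb P(\|M_H\|\ge x)\le2\exp\Big(-\frac{x^2}{2(\mathsf v+bx/3)}\Big).$$
Apply it to the increments
$$\mathbf 1\Big\{\sum_{k\le h}q_{I,k}\le6\Lambda\Big\}\,\frac{u_I(\nu_h\psi_h)}{L_I},$$
whose indicators are predictable. With $b=2$, $\mathsf v=6\Lambda$ and $x=5\Lambda$, the probability is at most $2\alpha$. Since $\|u_{I,0}+u_I(\phi)\|\le L_I$, a union bound over the $H$ links gives
$$\mathbb P\big(\|Y_I\|>6\Lambda L_I\text{ for some }I\big)\le302H\alpha . \tag{18}$$

**6. Summation over episodes.** Choose $C_0$ so that $\beta\ge120\Lambda$. Let
$$\Phi_i=\max_{z\in\mathcal Z}\Big[\sum_{i'\le i}\ell_{i'}(z)-\lambda R(z)\Big].$$
Then
$$\Phi_i-\Phi_{i-1}=\ell_i(\bar z)+\max_{z\in\mathcal Z}\big[\ell_i(z-\bar z)-(G(\bar z)-G(z))\big].$$

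If $\|Y\|\le\beta L$, then $\langle Y,\mathbf v\rangle-\beta L\varphi(\|\mathbf v\|)\le\|Y\|^2/(4\beta L)$ for every $\mathbf v$. So outside the event in (18), equations (8) and (12) bound the maximum by $\sum_I\|Y_I\|^2/(4\beta L_I)$. On that event, the maximum is at most $2\max_{\mathcal Z}|\ell_i|\le2(2+2H)\le8H$.

Combining (2), (17) and (18), and using $K\le\Lambda$,
$$\mathbb E[\Phi_i-\Phi_{i-1}\mid\text{earlier episodes}]\le-F+(F+2H\alpha)+2416H^2\alpha\le\frac{303}N .$$
Summing over $i$ and using (7),
$$\mathbb E\max_{z\in\mathcal Z}\sum_{i=1}^N\ell_i(z)\le2\lambda\max_{\mathcal Z}|R|+303\le54C_0\,dK\Lambda^3+303 . \tag{19}$$

**7. The output policy.** Let $\mathcal R$ be the set of rewards with $r_h\in\mathcal F_h$ and $\sum_h\|r_h\|_\infty\le1$. The minimax theorem on $\mathcal R$ and the occupancy polytope gives
$$\min_\pi\max_h\|\hat\mu_h-\mu_h^\pi\|_{\mathcal F_h}=\max_{r\in\mathcal R}\Big[\langle r,\hat\mu\rangle-\max_\pi J_r(\pi)\Big].$$
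For $r\in\mathcal R$, let $V$ be its optimal value function and set $\omega_h=\|r_h\|_\infty$. Then $z=(r,V,\omega)$ lies in $\mathcal Z$, and the bracket equals $\frac1N\sum_i\ell_i(z)$. So (19) proves the second inequality of the theorem.

Each $\psi_h$ is chosen before $s_h$ is read, so $\mathbb E\hat\mu=\mu^\star$. The first inequality follows by Jensen's inequality. ∎

## Appendix B. Proof of Theorem 5.2 (Running Time)

**1. Convex programs.** The point $\bar z$ and all the ellipsoids come from one program:
$$\max_{z,(W_I)}\ \sum_{i'<i}\ell_{i'}(z)+\lambda\sum_I\Big[w_I\log\det\frac{\Pi_IW_I}{w_I}-k_Iw_I\log w_I\Big],$$
subject to $z\in\mathcal Z$, $\Pi_IW_I$ symmetric positive definite, and $\|W_I^\top g_j\|\le\sigma_j^pw_I^{1-p}$. We then set $E_I=W_I/w_I^{1-p}$.

The objective is concave, by the perspective of $\log\det$. The constraints are convex, because weighted geometric means are concave. The feasible set is bounded. It has a strictly feasible point with $r=0$, $V_h=(H+1-h)/(2H)$, $\omega_h=1/(2H)$, and $W_I$ a small multiple of a right inverse of $\Pi_I$. The ellipsoid method therefore returns a feasible $\delta$-optimal point in time polynomial in the program size and $\log(1/\delta)$ (Grötschel et al., 1988).

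The normalization $\Psi_I(\mathbf 1)=0$ is computed in the same way. An additive error of one there only changes the constant in (7). Problem (6) is a convex quadratic program. The final projection is a linear program, since
$$\|v\|_{\mathcal F_h}=\min\{\|v'\|_1:v'-v\perp\mathcal F_h\}.$$

**2. Approximate solutions suffice.** Let $(\tilde z,\tilde W)$ be feasible and $\delta$-optimal, where $\delta$ is a small constant times $\alpha$. Let $(\bar z,\bar W)$ be optimal. Steps 3–5 of Appendix A use only feasibility, so it remains to recover (8).

Let $\theta_{I,l}$ be the singular values of $(\Pi_I\bar W_I/\bar w_I)^{-1}(\Pi_I\tilde W_I/\tilde w_I)$. Polar decomposition and the first identity in (10) give
$$\sum_l\theta_{I,l}\le\sum_j\eta_j\,\frac{(\tilde\sigma_j/\tilde w_I)^p}{(\bar\sigma_j/\bar w_I)^p}.$$
Hence the objective deficit of $(\tilde z,\tilde W)$, divided by $\lambda$, is at least the sum of the terms (11) at $\tilde z$ plus
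$$\sum_I\tilde w_I\sum_l(\theta_{I,l}-1-\log\theta_{I,l}).$$
All weights are at least $\alpha$. So every ratio $\tilde w_I/\bar w_I$ and every $\theta_{I,l}$ lies in $[1/2,2]$.

The computed quantities therefore satisfy $\tilde L_I\le2L_I$ and
$$\|\tilde{\mathbf v}_I(z-\tilde z)\|\le4\big(\|\mathbf v_I(z-\bar z)\|+\|\mathbf v_I(\tilde z-\bar z)\|\big).$$
Applying (8) at both $z$ and $\tilde z$ gives, for a universal $c>0$,
$$\max_{\mathcal Z}G-G(z)+\delta\ \ge\ c\beta\sum_I\tilde L_I\,\varphi\big(\|\tilde{\mathbf v}_I(z-\tilde z)\|\big).$$
Step 6 now applies at $\tilde z$, with a larger $C_0$ and an extra $\delta$ per episode.

Solving each instance of (6) to accuracy $\alpha$ adds $H\alpha$ to (16). Solving the projection to accuracy $1/N$ adds $1/N$ to the final bound. None of these approximations affects unbiasedness. ∎

## Appendix C. Proofs of Corollary 5.3 and Proposition 5.4

**Proof of Corollary 5.3.** Part (a) follows by summing Theorem 5.2 over the steps.

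For (b), let $O_h$ be the set of state–action pairs seen at step $h$ in the first $n=\lfloor N/2\rfloor$ trajectories. Determinism gives $|O_h|\le S$. Since $x(1-x)^n\le1/(n+1)$ on $[0,1]$, the expected expert mass outside $O_h$ is at most $2S/N$.

Run Mimic-CV on the remaining trajectories, with $\mathcal F_h$ the space of functions supported on $O_h$. Assumption 5.1 holds with $d=S$. For any fixed $f$ with values in $[0,1]$,
$$\langle f,\mu_h^\star-\mu_h^{\hat\pi}\rangle\le\mu_h^\star(O_h^c)+\langle f\mathbf 1_{O_h},\mu_h^\star-\mu_h^{\hat\pi}\rangle .$$
Condition on the first $n$ trajectories and apply Theorem 5.2. The expectation is at most $2S/N+\varepsilon(S,N-n)$, which proves both claims. ∎

**Proof of Proposition 5.4.** Both parts use the following single step, with $k\le N$. The state equals each $s\in[k]$ with probability $1/(2N)$, and equals $0$ otherwise. The actions are $\pm1$, and the expert plays $\theta_s$ at $s\in[k]$.

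Let $\bar a_s$ be the learner's mean action at $s$, averaged over the data, and put $b_s=(\theta_s-\bar a_s)/(2N)$. Draw the signs $\theta_s$ independently and uniformly. Each $s$ is unseen with probability at least $1/2$, and on that event the learner's policy is independent of $\theta_s$. Therefore
$$\mathbb E_\theta\sum_s\theta_sb_s\ge\frac k{4N}. \tag{20}$$

*(a)* Take $k=\min\{d,N\}$. Repeat this step $H$ times with independent signs, drawing a fresh state each time. The transitions have rank one. Let $\mathcal F_h$ be spanned by the functions $f_s(s',a)=a\mathbf 1\{s'=s\}$ for $s\in[k]$. The test $f_h=\sum_s\theta_{h,s}f_s$ is bounded by one. Summing (20) over $h$ and fixing a suitable choice of signs proves the claim.

The rewards $(1+f_h)/2$ turn this instance into a linear MDP with $k+1$ features. Its expected suboptimality is at least $kH/(8N)$.

*(b)* Let $k$ be the largest power of two not exceeding $\min\{H-1,N\}$. Use the step once, and let all later states record the first pair $(s,a)$. By (20), some choice of signs has $\|b\|_1\ge k/(4N)$.

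Let $W$ be a $k\times k$ Hadamard matrix. For $t\in[k]$, let $\mathcal F_{t+1}$ be spanned by the function that equals $aW_{t,s}$ on the recorded pair, and zero when $s=0$. Set the other test spaces to $\{0\}$. The bias is
$$\|Wb\|_\infty\ge\frac{\|Wb\|_2}{\sqrt k}=\|b\|_2\ge\frac{\sqrt k}{4N}\ge\frac{\sqrt{\min\{H-1,N\}}}{6N}.$$

For any $k\le N$, this recording construction has $O(k)$ states, and its state distribution at step 2 has $\ell_1$ bias at least $\|b\|_1\ge k/(4N)$. So the rate $d/N$ is also necessary for state distributions. ∎
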